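# A Short Proof of the Error Estimate for Inf–Sup Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu bound the error of an inf–sup neural network for a convection–diffusion equation by approximation, sampling and optimization terms. We give a short proof that needs no adjoint problem, no high-order polynomial interpolation and no quadrature estimate for a singular integral. Stability comes from one explicit weight, and the boundary loss is handled by nearest-node interpolation. The original statement needs one correction: its boundary rate, a product of a spatial and a temporal rate, is false on unbalanced grids. We prove a bound for all quasi-uniform grids that reduces to the stated one on balanced grids.

## 1. Introduction

A neural solver sees a partial differential equation at finitely many points. An error estimate must turn the loss at those points into information on the whole domain. Inf–sup networks approximate both the solution and a Lagrange multiplier, and the quality of their training is measured by a duality gap. Chen and Liu [2] use this gap to bound the errors of both networks. This paper simplifies and corrects their analysis.

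### 1.1. Related work

**Saddle-point formulations.** Huo and Liu [7] introduced the method and its error decomposition for elliptic problems. Chen and Liu [2] gave the decomposition for general linear problems and the explicit parabolic estimate considered here. We know of no other proof of that estimate. The comparison functions $\tilde u,\tilde v$ used below come from these papers.

**Stability estimates.** The parabolic estimates in [2, 14] use duality and maximal regularity for the adjoint problem. Bounds with only $L^2$ boundary data are classical; see [9, 10] and their references. We use Fichera's method [4] of applying Green's formula to a power of the solution against a weight. Our weight is a barrier of Hopf's type [6].

**Discrete norms.** For the boundary loss, [2] appeals to Bonito, DeVore, Petrova and Siegel [1], whose analysis uses piecewise polynomial interpolation in Besov spaces. Mishra and Khan [11] treat the parabolic case, where their interpolation errors in space and time are additive. Our Lemma 3 contains a sampling inequality of a known kind [12] and a one-sided analogue of the norm comparison in [1]. We prove both directly.

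### 1.2. Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T]$. For $\epsilon>0$ and smooth $\mathbf b$, consider

$$
\mathcal Fu:=u_t+\mathbf b\cdot\nabla u-\epsilon\Delta u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\Sigma,\qquad u(\cdot,0)=h. \tag{1.1}
$$

Write $\|\cdot\|$ for the norm of $L^2(\Omega_T)$ and $H^{2,1}=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. As in [2], assume

$$
u\in H^{2,1}\cap H^p(0,T;H^s(\Omega)),\qquad s>d/2,\quad p>1/2,
$$

and set $\alpha=(s-1)/(d-1)$ and $\beta=p$. The exact multiplier is zero. For primal and dual iterates $(u_n,v_n)$, Theorem 6 of [2] asserts that almost surely

$$
\|u_n-u\|^2+\|v_n\|^2\le C\big(\mathcal E_{NN}+\mathcal E_{MC}+C_4\,\hat m^{-\alpha}\hat n^{-\beta}+I_{GP}\big). \tag{1.2}
$$

Here $\hat m$ and $\hat n$ count the boundary nodes in space and time. The other terms are defined in Section 2. The derivation in [2] takes the Monte Carlo sample sizes to be sufficiently large.

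### 1.3. Theoretical Foundations

The proof uses the strong law of large numbers and the following textbook facts [5, 10].

- On a cube or a compact smooth manifold of dimension $D$, $H^\sigma$ embeds in the continuous functions for $\sigma>D/2$. Moreover $\|y\|_{H^{1/2}}\le C\|y\|_{L^2}^{1-1/(2\sigma)}\|y\|_{H^\sigma}^{1/(2\sigma)}$.
- The trace $H^s(\Omega)\to H^{s-1/2}(\partial\Omega)$ is bounded for $s\ge1$.
- Smooth functions are dense in $H^{2,1}$, and $H^{2,1}$ embeds in $C([0,T];H^1(\Omega))$.

Solvability of (1.1) is needed only to define $u$ and $\tilde u$, which appear in the statement.

### 1.4. Main Contributions

- We prove a stronger form of the stability estimate in [2, Lemma 5] by one integration by parts. The decomposition of [2, Theorems 3 and 4] is recovered as stated.
- We prove (1.2), almost surely for all large sample sizes, with $\hat m^{-\alpha}\hat n^{-\beta}$ replaced by
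$$
\omega:=\hat m^{-2\alpha}+\hat n^{-2\beta}=(\mu+\mu^{-1})\,\hat m^{-\alpha}\hat n^{-\beta},\qquad \mu=\hat m^{\alpha}\hat n^{-\beta}. \tag{1.3}
$$
On balanced grids, where $\mu\asymp1$, this is (1.2). The iterates may depend on the samples.
- We show that (1.2) is false without a balance condition, so the unrestricted statement cannot be proved. The restriction to large samples is also necessary, with a random threshold.

### 1.5. Organization of the Paper

Section 2 fixes notation. Section 3 treats stability and the abstract decomposition. Section 4 proves the main estimate, and Section 5 gives the counterexamples. Section 6 closes with a brief discussion.

## 2. Problem Setup

### 2.1. Neural Network Approximation

Let $\mathcal U$ and $\mathcal V$ be the primal and dual network classes, with fixed architectures and compact parameter sets. The dual activation is continuous. The primal activation is $C^r$ with $r=\lceil\max(p,s)\rceil$, so $r\ge2$. We allow $(u_n,v_n)$ to be any pair in $\mathcal U\times\mathcal V$, in particular an iterate of gradient descent–ascent.

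Put $\tilde v=\mathcal Fu_n-f$. Let $\tilde u\in H^{2,1}$ solve (1.1) with $f-v_n$ in place of $f$. Let $q\in\mathcal V$ be a best approximation of $\tilde v$ in $L^2$, and $w\in\mathcal U$ a best approximation of $\tilde u$ in $H^{2,1}$. Set $e_v=q-\tilde v$ and $e_u=w-\tilde u$. Then

$$
\mathcal Fw-f=\mathcal Fe_u-v_n,\qquad w-g=e_u\ \text{ on }\Sigma,\qquad w(\cdot,0)-h=e_u(\cdot,0). \tag{2.1}
$$

### 2.2. Sampling and Empirical Loss

Take independent i.i.d. uniform sequences $(x_i^0)$ in $\Omega$ and $(\xi_i)$ in $\Omega_T$, and put

$$
S_0(G)=\frac{|\Omega|}{m_0}\sum_{i=1}^{m_0}G(x_i^0),\qquad S(G)=\frac{|\Omega_T|}{m}\sum_{i=1}^{m}G(\xi_i).
$$

Fix $\gamma\ge1$. We call $N$ nodes in a $D$-dimensional set *quasi-uniform* if, with $\ell=N^{-1/D}$, they are $\ell/\gamma$-separated and every point of the set lies within $\gamma\ell$ of a node. The boundary grid is the product of quasi-uniform nodes $\hat x_1,\dots,\hat x_{\hat m}\in\partial\Omega$ and $\hat t_1,\dots,\hat t_{\hat n}\in[0,T]$. The grid written out in [2] is the equispaced one on a cube, which Remark 3 covers. Define

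$$
[y]^2=\frac{|\partial\Omega|}{\hat m}\sum_i|y(\hat x_i)|^2+\frac{|\partial\Omega|^2}{\hat m^2}\sum_{i\ne k}\frac{|y(\hat x_i)-y(\hat x_k)|^2}{|\hat x_i-\hat x_k|^d},
\qquad |z|_{\rm grid}^2=\frac T{\hat n}\sum_j[z(\cdot,\hat t_j)]^2 .
$$

The empirical loss and its gap are

$$
\widehat{\mathcal L}(u',v')=\tfrac12S_0\big(|u'(\cdot,0)-h|^2\big)+\tfrac12|u'-g|_{\rm grid}^2+S\big((\mathcal Fu'-f)v'\big),
$$

$$
I_{GP}=\sup_{v'\in\mathcal V}\widehat{\mathcal L}(u_n,v')-\inf_{u'\in\mathcal U}\widehat{\mathcal L}(u',v_n)\ \ge0 .
$$

Up to factors absorbed in $C$, the approximation and sampling terms of [2] are

$$
\mathcal E_{NN}=C_v\|e_v\|+C_u\|e_u\|_{H^{2,1}},\qquad
\mathcal E_{MC}=C_1m_0^{-1/2}+\big(C_2\|e_u\|_{H^{2,1}}+C_3\big)m^{-1/2},
$$

where

$$
C_v=\|\tilde v\|,\qquad C_u=\|e_u\|_{H^{2,1}}+\|v_n\|,\qquad C_1=\|u_n(\cdot,0)-h\|_{L^4}^2+\|w(\cdot,0)-h\|_{L^4}^2,
$$

$$
C_2=\|v_n\|_{L^\infty},\qquad C_3=\|q\|_{L^\infty}\|\tilde v\|+\|v_n\|_{L^\infty}\|v_n\| .
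$$

In [2], $C_4$ is an unspecified function of the norms of $u_n-g$ and $w-g$ in the trace space of $H^p(0,T;H^s(\Omega))$. We take

$$
C_4=1+\|u_n-g\|_*^2+\|w-g\|_*^2,\qquad
\|z\|_*^2=\sup_t\|z(\cdot,t)\|_{H^{s-1/2}(\partial\Omega)}^2+\int_{\partial\Omega}\|z(x,\cdot)\|_{H^p(0,T)}^2\,dx .
$$

Since $p>1/2$, that trace norm dominates $\|\cdot\|_*$. So does the $C^r$ norm, and hence $C_4$ is bounded uniformly over $\mathcal U$.

Below, $C$ depends only on $\Omega,T,\epsilon,\mathbf b,s,p,\gamma$.

## 3. Error Analysis

### 3.1. Stability

**Lemma 1.** *Every $z\in H^{2,1}$ satisfies*

$$
\|z\|^2\le C\big(\|\mathcal Fz\|^2+\|z\|_{L^2(\Sigma)}^2+\|z(\cdot,0)\|_{L^2(\Omega)}^2\big).
$$

*Proof.* Let $\delta\in C^2(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Put $\rho=1-e^{-\kappa\delta}$. On $\partial\Omega\times[0,T]$,

$$
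-\nabla\cdot(\mathbf b\rho)-\epsilon\Delta\rho=\kappa(\epsilon\kappa-\epsilon\Delta\delta-\mathbf b\cdot\nabla\delta).
$$

Fix $\kappa$ so large that this is positive. The left side is then positive near the boundary, and elsewhere $\rho$ has a positive lower bound. Hence, for large $\lambda$, the weight $\varphi=e^{-\lambda t}\rho\in[0,1]$ satisfies

$$
\mathcal F^*\varphi:=-\varphi_t-\nabla\cdot(\mathbf b\varphi)-\epsilon\Delta\varphi\ge c>0\quad\text{on }\overline{\Omega_T}.
$$

By density we may take $z$ smooth. Then $\mathcal F(z^2)=2z\mathcal Fz-2\epsilon|\nabla z|^2\le2z\mathcal Fz$. Since $\varphi=0$ on $\Sigma$, Green's formula gives

$$
\begin{aligned}
c\|z\|^2\le\int_{\Omega_T}z^2\mathcal F^*\varphi
&=\int_{\Omega_T}\varphi\,\mathcal F(z^2)-\Big[\int_\Omega\varphi z^2\Big]_{t=0}^{t=T}-\epsilon\int_\Sigma z^2\partial_\nu\varphi\\
&\le2\|z\|\|\mathcal Fz\|+\|z(\cdot,0)\|_{L^2(\Omega)}^2+\epsilon\kappa\|z\|_{L^2(\Sigma)}^2 .
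\end{aligned}
$$

Young's inequality finishes the proof. ∎

### 3.2. Error Decomposition

For completeness we include the abstract result [2, Theorems 3 and 4]. Its proof is the calculation of [2, 7] in one display. Section 4 does not use it.

Consider a well-posed linear problem $\mathcal Fu=f\in Z$, $\mathcal Bu=g\in P$, where $Z$ is a Hilbert space identified with its dual. Assume $\|z\|_{\mathcal X}^2\le C_s(\|\mathcal Fz\|_Z^2+\|\mathcal Bz\|_P^2)$ on the solution space, in its own norm or a weaker one. Let

$$
\mathcal L(u',v')=\tfrac12\|\mathcal Bu'-g\|_P^2+(\mathcal Fu'-f,v')_Z,
$$

and let $\widehat{\mathcal L}$ be any empirical loss. Define $\tilde u,\tilde v,w,q,I_{GP}$ as in Section 2, and put

$$
\begin{aligned}
I_{NN}&=|\mathcal L(u_n,\tilde v)-\mathcal L(u_n,q)|+|\mathcal L(\tilde u,v_n)-\mathcal L(w,v_n)|,\\
I_{MC}&=|(\mathcal L-\widehat{\mathcal L})(u_n,q)|+|(\mathcal L-\widehat{\mathcal L})(w,v_n)| .
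\end{aligned}
$$

**Theorem 2.** $\ \|u_n-u\|_{\mathcal X}^2+\|v_n\|_Z^2\le\max(1,2C_s)\,(I_{NN}+I_{MC}+I_{GP})$.

*Proof.* Since $\widehat{\mathcal L}(u_n,q)-\widehat{\mathcal L}(w,v_n)\le I_{GP}$,

$$
\tfrac12\|\mathcal B(u_n-u)\|_P^2+\|\mathcal F(u_n-u)\|_Z^2+\|v_n\|_Z^2=\mathcal L(u_n,\tilde v)-\mathcal L(\tilde u,v_n)\le I_{NN}+I_{MC}+I_{GP}.
$$

Apply stability to $u_n-u$. ∎

For (1.1), Lemma 1 supplies the stability hypothesis with $\mathcal X=Z=L^2(\Omega_T)$ and $P=L^2(\Sigma)\times L^2(\Omega)$. It therefore also does so for the stronger boundary norm $L^2(0,T;H^{1/2}(\partial\Omega))$ used in [2].

## 4. Error Bounds

### 4.1. Boundary Nodes

We do not need the discrete boundary norm to approximate the continuous one. A lower bound for $u_n-g$ and an upper bound for $w-g$ suffice, and each may lose a constant factor.

**Lemma 3.** *Let $M$ be $[0,T]$ or $\partial\Omega$, of dimension $D$, with quasi-uniform nodes $x_1,\dots,x_N$ and $\ell=N^{-1/D}$. Write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(M)$. If $\sigma>D/2$ and $y\in H^\sigma(M)$, then*

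$$
\|y\|_0^2\le C\Big(\frac1N\sum_i|y(x_i)|^2+\ell^{2\sigma}\|y\|_\sigma^2\Big). \tag{4.1}
$$

*If $M=\partial\Omega$, then also*

$$
[y]^2\le C\big(\|y\|_{1/2}^2+\ell^{2\sigma-1}\|y\|_\sigma^2\big). \tag{4.2}
$$

*Here $C$ depends only on $M,\sigma,\gamma$.*

*Proof.* Partition $M$ into cells $E_i$ by assigning each point to a nearest node. Each cell has diameter at most $2\gamma\ell$ and measure comparable to $1/N$. Let $\Pi y=y(x_i)$ on $E_i$. Both assertions will follow from

$$
\|y-\Pi y\|_0^2\le C\big(\ell\|y\|_{1/2}^2+\ell^{2\sigma}\|y\|_\sigma^2\big). \tag{4.3}
$$

Let $|y|_{\sigma,Q}$ denote the top-order Sobolev–Slobodeckij seminorm on a cube $Q\subset\mathbb R^D$, and $\bar y$ the mean on $Q$. On the unit cube, Sobolev's embedding and Jensen's inequality give

$$
\sup_Q|y-\bar y|^2\le C\big(\|y-\bar y\|_{L^2(Q)}^2+|y|_{\sigma,Q}^2\big)\le C\big(|y|_{1/2,Q}^2+|y|_{\sigma,Q}^2\big).
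$$

On a cube of side comparable to $\ell$, this scales to

$$
\ell^D(\operatorname{osc}_Qy)^2\le C\big(\ell|y|_{1/2,Q}^2+\ell^{2\sigma}|y|_{\sigma,Q}^2\big).
$$

For small $\ell$, each cell lies in such a cube in a fixed finite atlas (a subinterval if $M=[0,T]$). The cubes have bounded overlap because the nodes are separated. Summing gives (4.3). For $\ell$ bounded below, (4.3) follows from Sobolev's embedding on $M$.

By interpolation and Young's inequality, $\ell\|y\|_{1/2}^2\le\zeta\|y\|_0^2+C_\zeta\ell^{2\sigma}\|y\|_\sigma^2$ for every $\zeta>0$. Insert this and (4.3) in $\|y\|_0^2\le2\|\Pi y\|_0^2+2\|y-\Pi y\|_0^2$. Taking $\zeta$ small gives (4.1).

Now let $M=\partial\Omega$. For $x\in E_i$ and $x'\in E_k$ with $i\ne k$, we have $\ell+|x-x'|\le C|x_i-x_k|$. Also $\int_M(\ell+|x-x'|)^{-d}\,dx'\le C/\ell$, since $M$ has dimension $d-1$. Writing $\Pi y=y+(\Pi y-y)$, we obtain

$$
[y]^2\le C\|\Pi y\|_0^2+C\iint_{M\times M}\frac{|\Pi y(x)-\Pi y(x')|^2}{(\ell+|x-x'|)^d}\,dx\,dx'
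\le C\|y\|_{1/2}^2+\frac C\ell\|y-\Pi y\|_0^2 .
$$

With (4.3), this gives (4.2). ∎

### 4.2. The Main Estimate

**Theorem 4.** *Under the assumptions of Sections 1.2 and 2, and with $\omega$ as in (1.3), the estimate*

$$
\|u_n-u\|^2+\|v_n\|^2\le C\big(\mathcal E_{NN}+\mathcal R+C_4\,\omega+I_{GP}\big) \tag{4.4}
$$

*holds in each of the following senses, where $0<\eta<1$.*

*(a) For each grid, almost surely, it holds for all sufficiently large $m,m_0$ and all pairs $(u_n,v_n)$ with $\mathcal R=0$. In particular it holds with $\mathcal R=\mathcal E_{MC}$.*

*(b) Suppose the samples in $\widehat{\mathcal L}$ are independent of $(u_n,v_n,w,q)$, as are those drawn for the next epoch. Then, for any $m,m_0$, it holds with probability at least $1-\eta$ with $\mathcal R=\eta^{-1/2}\mathcal E_{MC}$.*

*(c) Suppose both activations are $C^\infty$. Then, for any $m,m_0$, with probability at least $1-\eta$ it holds for all pairs and grids with $\mathcal R=K\eta^{-1/2}(m_0^{-1/2}+m^{-1/2})$. Here $K$ depends only on the problem and the network classes.*

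*Proof.* **Boundary terms.** Apply (4.1) in time, with $\sigma=p$, for almost every $x\in\partial\Omega$, and integrate in $x$. Then apply it in space, with $\sigma=s-\frac12$, at each $\hat t_j$. The spatial mesh size satisfies $\ell^{2s-1}\le\ell^{2s-2}=\hat m^{-2\alpha}$, so

$$
\|u_n-g\|_{L^2(\Sigma)}^2\le C\big(|u_n-g|_{\rm grid}^2+C_4\,\omega\big). \tag{4.5}
$$

Next apply (4.2) to $w-g=e_u$ at each $\hat t_j$. Since $\sup_t\|e_u(\cdot,t)\|_{H^1(\Omega)}\le C\|e_u\|_{H^{2,1}}$, the trace theorem gives

$$
|w-g|_{\rm grid}^2+\|e_u(\cdot,0)\|_{L^2(\Omega)}^2\le C\big(\|e_u\|_{H^{2,1}}^2+C_4\,\omega\big). \tag{4.6}
$$

**The gap.** Set

$$
G_0=\tfrac12|u_n(\cdot,0)-h|^2-\tfrac12|w(\cdot,0)-h|^2,\qquad G=(\mathcal Fu_n-f)q-(\mathcal Fw-f)v_n,
$$

and let $J=\int_\Omega G_0-S_0(G_0)+\int_{\Omega_T}G-S(G)$ be their Monte Carlo error. By (2.1),

$$
G=\tilde v^2+v_n^2+\tilde ve_v-v_n\mathcal Fe_u .
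$$

The inequality $\widehat{\mathcal L}(u_n,q)-\widehat{\mathcal L}(w,v_n)\le I_{GP}$ therefore yields

$$
\begin{aligned}
&\tfrac12|u_n-g|_{\rm grid}^2+\tfrac12\|u_n(\cdot,0)-h\|_{L^2(\Omega)}^2+\|\tilde v\|^2+\|v_n\|^2\\
&\qquad\le I_{GP}+J+\tfrac12|w-g|_{\rm grid}^2+\tfrac12\|e_u(\cdot,0)\|_{L^2(\Omega)}^2+\|\tilde v\|\|e_v\|+\|v_n\|\|\mathcal Fe_u\| .
\end{aligned}
$$

On the left use (4.5) and Lemma 1 with $z=u_n-u$, for which $\mathcal Fz=\tilde v$. On the right use (4.6) and $\|\mathcal Fe_u\|\le C\|e_u\|_{H^{2,1}}$. For every sample, grid and pair, we get

$$
\|u_n-u\|^2+\|v_n\|^2\le C\big(\mathcal E_{NN}+|J|+C_4\,\omega+I_{GP}\big). \tag{4.7}
$$

**Sampling.** Regard $G_0$, $G$ and $J$ as functions of the joint parameter $\vartheta$ of four arbitrary networks $u_n,w\in\mathcal U$ and $v_n,q\in\mathcal V$. It ranges over a compact set $\Theta$.

(a) We use the usual uniform law of large numbers argument [8]. The functions $G_0$ and $G$ are affine in $h$ and $f$, with coefficients jointly continuous in $\vartheta$ and $(x,t)$. Given $\zeta>0$, we can thus replace any $\vartheta$ by a point of a fixed finite net while changing $G_0$ by at most $\zeta(1+|h|)$ and $G$ by at most $\zeta(1+|f|)$. Apply the strong law at the net points and to $|h|$ and $|f|$, and let $\zeta\to0$ along a sequence. This shows that $\sup_\Theta|J|\to0$ almost surely as $m,m_0\to\infty$. Eventually $\sup_\Theta|J|\le\omega\le C_4\omega$, and (4.7) gives (a).

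(b) Given the four networks, $J$ has mean zero and variance at most $|\Omega|\|G_0\|_{L^2(\Omega)}^2/m_0+|\Omega_T|\|G\|^2/m$. We have $\|G_0\|_{L^2(\Omega)}\le C_1$ and, by (2.1), $\|G\|\le C_3+CC_2\|e_u\|_{H^{2,1}}$. So the variance is at most $C\mathcal E_{MC}^2$, and Chebyshev's inequality gives (b).

(c) We use a familiar device from asymptotic statistics, Sobolev's embedding in the parameter. On a ball $O\supset\Theta$,

$$
\mathbb E\sup_\Theta|J|^2\le K\sum_{|a|\le\dim\vartheta}\int_O\mathbb E|\partial_\vartheta^aJ|^2\,d\vartheta .
$$

Each $\partial_\vartheta^aJ$ is the Monte Carlo error of $\partial_\vartheta^aG_0$ and $\partial_\vartheta^aG$. These are bounded, uniformly on $O$, by multiples of the square-integrable functions $1+|h|$ and $1+|f|$. After enlarging $K$, the right side is at most $K^2(m_0^{-1}+m^{-1})$. Markov's inequality gives (c). ∎

**Remark 1.** Part (a) is the theorem of Chen and Liu with the corrected boundary term. By (1.3), it gives (1.2) whenever $\hat m^\alpha\asymp\hat n^\beta$. Parts (b) and (c) are supplements for finite sample sizes.

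**Remark 2.** A statement about all sufficiently large samples conveys no sampling rate, which is why $\mathcal E_{MC}$ can be dropped in (a). The rates are in (b) and (c). The threshold in (a) depends on the realization, the problem, the network classes and possibly the grid. If $u\notin\mathcal U$, compactness gives the left side of (4.7) a positive lower bound. Then $C|J|$ can be absorbed there, and one threshold serves all grids.

**Remark 3.** The proof also covers a cube with its equispaced boundary grid. There $\Pi$ acts face by face. So (4.1) and (4.3) hold with $\|\cdot\|_\sigma$ taken face by face, and (4.2) follows as before.

In Lemma 1, let $\delta$ be the distance to the boundary. It is affine on each of $2d$ pyramids, and $\mathcal F^*\varphi\ge c$ on each for large $\kappa$ and $\lambda$. Apply Green's formula on each pyramid and add. The only new terms are $-\epsilon\int z^2(\partial_{\nu_1}\varphi+\partial_{\nu_2}\varphi)$ over the interfaces, with one-sided outward derivatives. They are nonpositive because $\delta$ is a minimum of affine functions.

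## 5. Counterexamples

In [2], the constant $C$ of (1.2) does not depend on the networks, and $C_4$ does not depend on the grid. The next result applies to any such constants.

**Proposition 5.** *Let $\mathbf b=0$, $\epsilon=1$, $f=0$ and $\hat t_j=jT/\hat n$. In each case below there are smooth data, classes of $\tanh$ networks with bounded weights, and gradient descent–ascent iterates with the stated property.*

*(i) For a given $\hat n$, (1.2) fails for every sample once $m_0$ and $\hat m$ are large.*

*(ii) For any fixed large $m_0,\hat m,\hat n$, balanced or not, and any $m$, (1.2) fails with positive probability.*

*Proof.* For (i), take $h=0$ and $g(x,t)=\phi(t)$ with $0\ne\phi\in C_c^\infty(0,T/\hat n)$. For (ii), take $g=0$ and $0\ne h\in C_c^\infty(\Omega)$. In case (ii), work on the event that the finitely many initial samples drawn all miss the support of $h$. This event has positive probability.

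In both cases the data satisfy the compatibility conditions of every order. Hence $u$ is smooth on $\overline{\Omega_T}$ [3, §7.1.3], and clearly $u\ne0$. The data also vanish at every node.

Start the algorithm with all parameters zero. Both gradients of $\widehat{\mathcal L}$ vanish there, so $u_n=v_n=0$. Since $\widehat{\mathcal L}(0,v')=0\le\widehat{\mathcal L}(u',0)$ for all $u',v'$, we have $I_{GP}=0$. Moreover $\tilde v=0$ and $\tilde u=u$. Thus (1.2) reads

$$
\|u\|^2\le C\big(\|w-u\|_{H^{2,1}}^2+C_1m_0^{-1/2}+C_4\,\hat m^{-\alpha}\hat n^{-\beta}\big).
$$

Networks with one hidden $\tanh$ layer approximate any $C^2$ function, with its derivatives up to order two, uniformly on compact sets [13, Theorem 4.1]. Fix a width and a weight bound for which $C\|w-u\|_{H^{2,1}}^2\le\frac12\|u\|^2$. Now $w$, $C_1$ and $C_4$ are fixed. The last two terms tend to zero as $m_0,\hat m\to\infty$, so the inequality fails. ∎

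## 6. Discussion and Outlook

Two observations shorten the analysis. The square of the error satisfies a differential inequality, so one explicit weight replaces a family of adjoint solutions. The gap inequality needs only one-sided bounds on the boundary loss, so nearest-node interpolation suffices at every order of smoothness.

As in [2], the gap $I_{GP}$ remains in the estimate. Its decay under nonconvex training is a separate question, as is the growth of $K$ with the size of the networks.

## References

[1] A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.

[2] Z. Chen and H. Liu, *Inf–sup neural networks for high dimensional PDEs*, arXiv:2607.11718.

[3] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, 2010.

[4] G. Fichera, *On a unified theory of boundary value problems for elliptic-parabolic equations of second order*, in Boundary Problems in Differential Equations, Univ. of Wisconsin Press, 1960, 97–120.

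[5] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[6] E. Hopf, *A remark on linear elliptic differential equations of second order*, Proc. Amer. Math. Soc. 3 (1952), 791–793.

[7] X. Huo and H. Liu, *Inf-Sup neural networks for high-dimensional elliptic PDE problems*, arXiv:2401.17233.

[8] R. I. Jennrich, *Asymptotic properties of non-linear least squares estimators*, Ann. Math. Statist. 40 (1969), 633–643.

[9] J. R. Kuttler and V. G. Sigillito, *Explicit $L_2$ inequalities for parabolic and pseudoparabolic equations with Neumann boundary conditions*, Internat. J. Math. Math. Sci. 1 (1978), 21–30.

[10] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vols. I–II, Springer, 1972.

[11] S. Mishra and A. Khan, *A priori error analysis of consistent PINNs for parabolic PDEs*, arXiv:2506.17614.

[12] F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting*, Math. Comp. 74 (2005), 743–763.

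[13] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numerica 8 (1999), 143–195.

[14] M. Zeinhofer, R. Masri and K.-A. Mardal, *A unified framework for the error analysis of physics-informed neural networks*, arXiv:2311.00529.
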